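\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[comma]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}[theorem]{\sc Corollary}
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\Ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Bahadur Representation for the Distance-weighted Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
{\small We give a short, self-contained proof of the Bahadur representation and the asymptotic normality of the Distance-weighted Support Vector Machine of Qiao and Zhang. The standard proofs approximate the objective function uniformly by a quadratic and then compare minimizers. We replace both steps by the subgradient inequality at one test point, chosen from a fixed finite set. No convexity lemma, uniform approximation or preliminary consistency result is needed. The original statement requires two repairs. Its Hessian lacks a factor of 2, and the continuity of the Hessian, which its proof uses, does not follow from the listed conditions. We prove the representation under a weaker condition than this continuity and show that the weaker condition is necessary. The proof therefore covers every case in which the representation is true. We also correct the accompanying Fisher consistency theorem.

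\vspace{0.15in}
\noindent\textit{KEYWORDS}: Asymptotic normality; Bahadur representation; Convex loss; Distance-weighted Discrimination; Subgradient; Support Vector Machine.}

\section{Introduction}\label{sec:intro}
A binary linear classifier labels a point $x\in\R^d$ by the sign of $x^T\omega+\beta$. The direction $\omega$ and the intercept $\beta$ are estimated from a sample, and inference about them requires their limiting distribution. This distribution is usually obtained from a Bahadur representation, which writes the estimation error as an average of independent terms plus a negligible remainder.

Two widely used linear classifiers are the Support Vector Machine \citep[SVM;][]{CV} and Distance-weighted Discrimination \citep[DWD;][]{MTA}. \citet{QZ} combined them into the Distance-weighted Support Vector Machine (DWSVM). Their main theoretical result is a Bahadur representation for DWSVM, with asymptotic normality as a consequence (their Theorems 2 and 3 and Corollary 4; we refer to the arXiv text throughout). Its proof follows the treatment of SVM by \citet{Koo} and rests on the Convexity Lemma of \citet{Pollard}.

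General theorems for convex losses were given by \citet{Haberman}, \citet{Niemiro} and \citet{HP}. The last of these has the simplest proof known to us. It first upgrades pointwise convergence of random convex functions to uniform convergence, and then shows that uniformly close functions have close minimizers. The passage to uniform convergence remains a basic tool in recent work \citep{Brunel}.

In this article, we show that this passage can be left out. A subgradient at any point confines the minimizer to a half-space. One suitably placed half-space gives the representation, and the point that produces it can be taken from a finite set fixed in advance.

The ingredients have a history. For a scalar parameter, the use of a monotone score at fixed points goes back to \citet{Huber} and to the proof of the Bahadur representation of quantiles by \citet{Ghosh}, which is the closest precedent for our argument. Testing a solution against the score at other points is the device of \citet{Minty}. Rounding a random point to a grid is Le Cam's discretization \citep[see][Section 5.7]{vdV}. Monotone scores in several dimensions were studied by \citet{Brown} and \citet{Ritov}, as a route to uniform linearity.

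Section~\ref{sec:classical} recalls DWSVM and the classical proof. Section~\ref{sec:method} presents the test-point method. Section~\ref{sec:theory} states the results and the corrections, and Section~\ref{sec:conclude} concludes. The proofs are in the appendices.

\section{Classical methods}\label{sec:classical}
This section fixes the notation and describes the argument that we simplify.

\subsection{DWSVM and its loss function}
Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\R^d\times\{+1,-1\}$. Class $y$ has probability $\pi_y>0$ and density $p_y$. Given $C_d,C_s>0$, put $\kappa_d=1/\sqrt{C_d}$ and $\kappa_s=1/\sqrt{C_s}$. The DWD loss and the hinge loss are the convex functions
\[
V(u)=\begin{cases}2\sqrt{C_d}-C_du,&u\le\kappa_d,\\ 1/u,&u>\kappa_d,\end{cases}
\qquad H(u)=\max(\sqrt{C_s}-C_su,\,0).
\]
We use the versions $H'(u)=-C_s\Ind{u\le\kappa_s}$ and $V''(u)=2u^{-3}\Ind{u>\kappa_d}$ of their derivatives.

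The parameter is $\theta=(\beta_0,\beta,\omega^T)^T\in\R^{d+2}$, where $\beta_0$ is an auxiliary intercept. With $x_\dagger=(1,0,x^T)^T$ and $x_+=(0,1,x^T)^T$, the auxiliary and main discriminant functions are $f_0(x;\theta)=x_\dagger^T\theta$ and $f(x;\theta)=x_+^T\theta$. The loss and one of its subgradients are
\begin{align*}
L(\theta)&=\alpha V(YX_\dagger^T\theta)+(1-\alpha)H(YX_+^T\theta),\\
\psi(\theta)&=\alpha V'(YX_\dagger^T\theta)\,YX_\dagger+(1-\alpha)H'(YX_+^T\theta)\,YX_+.
\end{align*}
A subscript $i$ indicates evaluation at $(X_i,Y_i)$. We take $0<\alpha<1$. If $\alpha=0$, then $\beta_0$ does not enter the loss, and the proof of the representation applies with that coordinate and the DWD terms deleted.

Let $\theta^*$ minimize $Q(\theta)=\E L(\theta)$. For $\lambda=\lambda_n\ge0$, the estimator $\wh\theta_n$ is any random vector which, with probability tending to one, minimizes
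\[
q_{\lambda,n}(\theta)=\frac1n\sum_{i=1}^nL_i(\theta)+\frac\lambda2\|\omega\|^2 .
\]

\subsection{The convexity argument}\label{sec:old}
The proof of Theorem 2.1 of \citet{HP}, like that of \citet{QZ}, has three steps.
\begin{enumerate}
\item For each fixed $t$, a mean and variance calculation shows that the rescaled objective $n\{q_{\lambda,n}(\theta^*+t/\sqrt n)-q_{\lambda,n}(\theta^*)\}$ is close to a random quadratic.
\item The Convexity Lemma makes this approximation uniform on compact sets. That lemma is proved either by diagonal subsequences and Theorem 10.8 of \citet{Rock}, or by bounding a convex function from above and below between the points of a grid \citep{Pollard}.
\item A second convexity argument compares the values on a small sphere with the value at its center, and traps the minimizer inside the sphere.
\end{enumerate}
We keep a version of the first step, applied to the subgradient. Lemma~\ref{lem:test} below replaces the other two.

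\section{The test-point method}\label{sec:method}
We begin with the scalar case and then give the general statement.

\subsection{Simple prototype: one parameter}
Suppose that $\wh t_n$ minimizes a random convex function on the line whose slope at each fixed $t$ is $t-\zeta_n+o_P(1)$, with $\zeta_n=O_P(1)$. On a fixed finite grid, all the errors are small at once. The slope is then positive at a grid point slightly to the right of $\zeta_n$ and negative at one slightly to the left. Hence $\wh t_n$ lies between these points. This is essentially the argument of \citet{Ghosh}.

\subsection{Several parameters}
In higher dimensions, we step slightly from $\zeta_n$ \emph{toward $\wh t_n$ itself}, and round to the grid. The subgradient at the resulting point is roughly aligned with the step. If $\wh t_n$ were much farther along, the function would be increasing toward its own minimizer. The next lemma makes this precise.

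\begin{lemma}\label{lem:test}
Let $\langle\cdot,\cdot\rangle$ be an inner product on $\R^p$. Let $\wh t_n$, $\zeta_n$ and $e_n(t)$ be random vectors such that $\zeta_n=O_P(1)$ and $e_n(t)=o_P(1)$ for each fixed $t\in\R^p$. Suppose that, for each fixed $t$, with probability tending to one,
\begin{equation}\label{eq:test}
\langle t-\zeta_n+e_n(t),\ \wh t_n-t\rangle\le0 .
\end{equation}
Then $\wh t_n=\zeta_n+o_P(1)$.
\end{lemma}

\subsection{Understanding the lemma}
The lemma assumes no continuity or monotonicity of $e_n(t)$ in $t$, and its proof estimates nothing between the grid points. This is why step 2 of Section~\ref{sec:old} disappears. The test point depends on the data, but this is harmless because it ranges over a fixed finite set. It also stays near $\zeta_n$ however distant $\wh t_n$ may be. Consistency and the $\sqrt n$ rate are thus part of the conclusion.

\section{Theoretical properties}\label{sec:theory}
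We first state the main theorem. We then show that our departures from its original wording are forced. Last, we turn to Fisher consistency.

\subsection{Asymptotic normality}\label{sec:normality}
Define
\[
S(\theta)=\E\psi(\theta),\qquad T_n=\sum_{i=1}^n\psi_i(\theta^*),\qquad G=\E\{\psi(\theta^*)\psi(\theta^*)^T\},
\]
and, for $\omega\ne0$,
\begin{equation}\label{eq:U}
U(\theta)=\alpha\E\{V''(YX_\dagger^T\theta)X_\dagger X_\dagger^T\}
+\frac{(1-\alpha)C_s}{\|\omega\|}\sum_{y=\pm1}\pi_y\int_{yf(x;\theta)=\kappa_s}x_+x_+^T\,p_y(x)\,d\sigma(x).
\end{equation}
Here $\sigma$ is surface measure (a unit mass when $d=1$). The second term is the Dirac delta term of \citet{Koo} and \citet{QZ}, written as an integral. The first term is twice the one printed by \citet{QZ}, who have $u^{-3}$ for the second derivative of $1/u$. Write $U_*=U(\theta^*)$.

We use conditions (A1), (A2) and (A4) of \citet{QZ}, which are recalled in the appendix. Their (A3) is not needed. Their statement contains the inverse of the Hessian, and so presupposes that this matrix is finite and invertible. Their proof also uses the continuity of $U$. We need only the following consequence of that continuity:
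\begin{equation}\label{eq:D}
S(\theta^*+h)=U_*h+o(\|h\|)\qquad\text{as }h\to0.\tag{D}
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and (A4). Let $U_*$ be finite and invertible, and let $\lambda=o(n^{-1/2})$. If $U$ is continuous at $\theta^*$, or more generally if \eqref{eq:D} holds, then
\begin{equation}\label{eq:bahadur}
\sqrt n(\wh\theta_n-\theta^*)=-\frac1{\sqrt n}U_*^{-1}T_n+o_P(1).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:normal}
In the setting of Theorem~\ref{thm:main}, put $\Sigma=U_*^{-1}GU_*^{-1}$. Then, for every $x\in\R^d$,
\[
\sqrt n(\wh\theta_n-\theta^*)\xrightarrow{d}N(0,\Sigma),\qquad
\sqrt n\{f(x;\wh\theta_n)-f(x;\theta^*)\}\xrightarrow{d}N(0,x_+^T\Sigma x_+).
\]
\end{corollary}

The next lemma supplies the facts about existence and about the Hessian that any of the proofs requires. We prove it directly.

\begin{lemma}\label{lem:pop}
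Under (A1) and (A2), $Q$ attains its minimum, and so does $q_{\lambda,n}$ with probability tending to one. If (A4) also holds, then the following are true.
\begin{enumerate}
\item[(a)] If $U$ is finite near $\theta^*$ and continuous at $\theta^*$, then \eqref{eq:D} holds. This is the case when $d=1$, and when $p_\pm(x)=O(\|x\|^{-d-2})$ as $\|x\|\to\infty$.
\item[(b)] If $U_*$ is finite, then it is positive definite exactly when $\Pr\{Yf_0(X;\theta^*)>\kappa_d\}>0$. This probability is positive whenever $\pi_+\ne\pi_-$.
\end{enumerate}
\end{lemma}

\subsection{Necessity of the corrections}\label{sec:sharp}
The inequality behind Theorem~\ref{thm:main} also yields a converse.

\begin{theorem}\label{thm:converse}
Assume (A1), (A2), (A4) and $\lambda=o(n^{-1/2})$. If $\sqrt n(\wh\theta_n-\theta^*)=-A^{-1}T_n/\sqrt n+o_P(1)$ for an invertible matrix $A$, then $S$ is differentiable at $\theta^*$ with derivative $A$. Moreover, $A_{11}=\alpha\E V''(YX_\dagger^T\theta^*)$.
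\end{theorem}

Thus \eqref{eq:bahadur} holds \emph{if and only if} \eqref{eq:D} does, and no generality is lost by assuming \eqref{eq:D}. The formula for $A_{11}$ shows that the factor of 2 is needed. \citet{QZ} attribute the continuity of $U$ to (A1). That is correct for $d=1$, but in general the listed conditions do not even imply asymptotic normality.

\begin{proposition}\label{prop:example}
There is a model with $d=2$ which satisfies all of (A1)--(A4), and in which $U_*$ and $G$ are finite and positive definite, but $\sqrt n(\wh\theta_n-\theta^*)$ has no nondegenerate normal limit for any $\lambda=o(n^{-1/2})$.
\end{proposition}

\subsection{Fisher consistency}\label{sec:fisher}
Here $X$ may have any distribution. Put $\eta(x)=\Pr(Y=+1\mid X=x)$. Let $(f^*,f_0^*)$ minimize $\E\{\alpha V(Yf_0(X))+(1-\alpha)H(Yf(X))\}$ over all pairs of measurable functions that differ by a constant. Theorem 1 of \citet{QZ} asserts that $f^*$ has the sign of $\eta-1/2$. In fact, the threshold depends on the constant.

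\begin{proposition}\label{prop:fisher}
Let $\Delta=f_0^*-f^*$, $a_\pm=(1-\alpha)C_s-\alpha V'(\pm\Delta)$ and $\tau=a_-/(a_++a_-)$. Then $\sgn f^*(X)=\sgn\{\eta(X)-\tau\}$ almost surely on $\{\eta(X)\ne\tau\}$. We have $\tau=1/2$ exactly when $|\Delta|\le\kappa_d$. There is a distribution for which $f^*(X)<0$ and $\eta(X)>1/2$ hold together with positive probability.
\end{proposition}

\section{Conclusion}\label{sec:conclude}
The Bahadur representation of DWSVM follows from a variance bound at fixed points and the subgradient inequality at one of them. It holds precisely when the population score has derivative $U_*$ at $\theta^*$.

The form of the loss plays a small part. The same proof applies to any convex loss whose subgradient is continuous in mean square at $\theta^*$ and satisfies \eqref{eq:D} with a symmetric positive definite matrix. It requires a fixed dimension, and we have not sought a rate for the remainder.

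\section*{Appendices}
\subsection*{Regularity conditions}
\begin{description}
\item[A1] The densities $p_\pm$ are continuous, and $\E\|X\|^2<\infty$.
\item[A2] Both densities are bounded away from zero on a common ball $B$.
\item[A4] The direction $\omega^*$ is nonzero. For $y=\pm1$, the density $p_y$ is positive on a nonempty relatively open subset $D^y$ of the hyperplane $M^y=\{x:yf(x;\theta^*)=\kappa_s\}$.
\end{description}
The original (A4) implies this version. It is formulated in terms of $\omega^*/\|\omega^*\|$, and it asks for a positive lower bound on $p_y$ over a rectangle in each $M^y$. Below, $c$ denotes a positive constant that may change from line to line.

\subsection*{Proof of Lemma \ref{lem:test}}
Let $|\cdot|$ be the norm of the inner product. Fix $R,\delta>0$ and a finite set $F$ that comes within $\delta$ of every point of the ball $\{|t|\le R+3\delta\}$. With probability tending to one, both \eqref{eq:test} and $|e_n(t)|\le\delta$ hold for all $t\in F$. Suppose that this happens and that $|\zeta_n|\le R$.

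Write $\wh t_n=\zeta_n+ru$ with $r\ge0$ and $|u|=1$, and choose $t\in F$ within $\delta$ of $\zeta_n+3\delta u$. The vector $v=t-\zeta_n+e_n(t)$ is within $2\delta$ of $3\delta u$, so $\langle v,u\rangle\ge\delta$ and $|v|\le5\delta$. The vector $\wh t_n-t$ is within $\delta$ of $(r-3\delta)u$. If $r\ge3\delta$, it follows that
\[
0\ge\langle v,\wh t_n-t\rangle\ge(r-3\delta)\delta-5\delta^2=\delta(r-8\delta).
\]
In any case $r\le8\delta$. Therefore
$\limsup_n\Pr(|\wh t_n-\zeta_n|>8\delta)\le\limsup_n\Pr(|\zeta_n|>R)$,
and the right side tends to zero as $R\to\infty$.\hfill\qed

\subsection*{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:normal}}
For all $\theta$ we have $\|\psi(\theta)\|\le(C_d+C_s)(1+\|X\|)$. This bound is square integrable and is also a Lipschitz constant for $L$. Since $\omega^*\ne0$ and $X$ has a density, $Yf(X;\theta^*)\ne\kappa_s$ almost surely. On that event $L$ is continuously differentiable near $\theta^*$, with gradient $\psi$. Dominated convergence gives
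\begin{equation}\label{eq:basic}
S(\theta^*)=\nabla Q(\theta^*)=0,\qquad \E\|\psi(\theta)-\psi(\theta^*)\|^2\to0\quad\text{as }\theta\to\theta^*.
\end{equation}

Put $\wh t_n=\sqrt n(\wh\theta_n-\theta^*)$, $\theta_t=\theta^*+t/\sqrt n$, $J=\diag(0,0,I_d)$ and
\[
\Psi_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i(\theta_t)+\sqrt n\,\lambda J\theta_t .
\]
The vector $\Psi_n(t)/\sqrt n$ is a subgradient of $q_{\lambda,n}$ at $\theta_t$. Hence, whenever $\wh\theta_n$ is a minimizer,
\begin{equation}\label{eq:sub}
\Psi_n(t)^T(\wh t_n-t)\le n\{q_{\lambda,n}(\wh\theta_n)-q_{\lambda,n}(\theta_t)\}\le0\qquad\text{for all }t.
\end{equation}

Let $t$ be fixed, or a bounded nonrandom sequence. The sum $n^{-1/2}\sum_i\{\psi_i(\theta_t)-\psi_i(\theta^*)\}$ has mean $\sqrt nS(\theta_t)$. By independence, its total variance is at most $\E\|\psi(\theta_t)-\psi(\theta^*)\|^2$, which tends to zero. Since $\sqrt n\lambda\to0$, Chebyshev's inequality gives
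\begin{equation}\label{eq:point}
\Psi_n(t)=T_n/\sqrt n+\sqrt nS(\theta_t)+o_P(1).
\end{equation}

Now use \eqref{eq:D}, which by Lemma~\ref{lem:pop}(a) holds in particular when $U$ is continuous at $\theta^*$. Put $\zeta_n=-U_*^{-1}T_n/\sqrt n$. This vector has mean zero and covariance $\Sigma$, so it is $O_P(1)$. Equation \eqref{eq:point} becomes $\Psi_n(t)=U_*\{t-\zeta_n+e_n(t)\}$ with $e_n(t)=o_P(1)$. The matrix $U_*$ is symmetric and positive semidefinite by \eqref{eq:U}, and it is invertible. Thus $\langle a,b\rangle=a^TU_*b$ is an inner product, for which \eqref{eq:sub} is exactly \eqref{eq:test}. Lemma~\ref{lem:test} gives \eqref{eq:bahadur}.

The corollary follows from the central limit theorem for $T_n/\sqrt n$ and the linearity of $f(x;\theta)$ in $\theta$.\hfill\qed

\medskip
Note that \eqref{eq:basic}--\eqref{eq:point} were obtained without any assumption on $U$. We use them again below.

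\subsection*{Proof of Lemma \ref{lem:pop}}
Both $V(u)$ and $H(u)$ are at least $c\max(-u,0)$. By (A2), $Q(\theta)\ge c\int_B(|f_0|+|f|)\,dx$, and the right side is a norm in $\theta$. Since $Q$ is continuous, it attains its minimum. Also by (A2), with probability tending to one, the convex hulls of the two sample classes both contain a fixed smaller ball $B'$. Then $nq_{\lambda,n}(\theta)\ge c\max_{B'}(|f_0|+|f|)$, and the same reasoning applies.

\medskip\noindent(a) Write $S=S^V+S^H$ and $U=U^V+U^H$ for the DWD and hinge parts. The function $V'$ is Lipschitz, and it is continuously differentiable except at $\kappa_d$. Moreover, $Yf_0(X;\theta^*)\ne\kappa_d$ almost surely. By dominated convergence with the bound $c\|X_\dagger\|^2$, the map $S^V$ has derivative $U^V(\theta^*)$ at $\theta^*$, and $U^V$ is continuous there.

For the hinge part, relabel the coordinates so that $\omega_1^*\ne0$, and write $x=(x_1,z)$. We have $S^H(\theta)=(1-\alpha)C_s\sum_y\pi_y\int s_y(\theta,z)\,dz$, where
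\[
s_y(\theta,z)=-y\int\Ind{yf(x;\theta)\le\kappa_s}\,x_+\,p_y(x)\,dx_1 .
\]
For $\theta$ near $\theta^*$, this is an integral over a half-line. Its endpoint solves $yx_+^T\theta=\kappa_s$, and so has gradient $-x_+/\omega_1$ in $\theta$. By the fundamental theorem of calculus, for almost every $z$ the map $s_y(\cdot,z)$ has the continuous derivative
\[
K_y(\theta,z)=x_+x_+^T\,p_y(x)/|\omega_1|,\qquad\text{evaluated at the endpoint.}
\]
Since $dz/|\omega_1|=d\sigma/\|\omega\|$, we have $U^H(\theta)=(1-\alpha)C_s\sum_y\pi_y\int K_y(\theta,z)\,dz$. Integrating along a segment and then over $z$ gives
\[
S^H(\theta^*+h)-S^H(\theta^*)=\int_0^1U^H(\theta^*+uh)\,h\,du=U^H(\theta^*)h+o(\|h\|).
\]
Fubini's theorem applies because the entries of $K_y$ are bounded in absolute value by its trace, and $U^H$ is bounded near $\theta^*$. Together with $S(\theta^*)=0$, this proves \eqref{eq:D}.

If $d=1$, there is no integral over $z$, so $U^H$ is continuous near $\theta^*$. Under the tail condition, the trace of $K_y$ is at most $c(1+\|z\|)^{-d}$ near $\theta^*$. This is integrable on $\R^{d-1}$, so dominated convergence gives the same conclusion.

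\medskip\noindent(b) Suppose that $h^TU_*h=0$. By \eqref{eq:U} and (A4), the affine function $x\mapsto x_+^Th$ vanishes on $D^+$ and $D^-$. It then vanishes on two distinct parallel hyperplanes, and hence everywhere. So $h=(h_0,0,\dots,0)^T$. For such a vector, $h^TU_*h=\alpha h_0^2\,\E V''(YX_\dagger^T\theta^*)$, which gives the criterion. If $Yf_0(X;\theta^*)\le\kappa_d$ almost surely, the first coordinate of $S(\theta^*)=0$ reads $-\alpha C_d(\pi_+-\pi_-)=0$.\hfill\qed

\subsection*{Proof of Theorem \ref{thm:converse}}
We first show that (A1) and (A4) make $G$ positive definite. Suppose that $h^T\psi(\theta^*)=0$ almost surely. Near a point of $D^y$, the density $p_y$ is positive and the DWD term of $h^T\psi(\theta^*)$ is continuous in $x$, while $H'$ jumps across $M^y$. Hence $x_+^Th=0$ on $D^+$ and $D^-$. As above, $h=(h_0,0,\dots,0)^T$, and $V'<0$ forces $h_0=0$. Under the hypothesis of the theorem, $\wh t_n$ therefore has a nondegenerate normal limit.

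Let $t_n$ be a bounded nonrandom sequence, and put $b_n=\sqrt nS(\theta_{t_n})-At_n$ and $v_n=\wh t_n-t_n$. By \eqref{eq:point} and the hypothesis, $\Psi_n(t_n)=b_n-Av_n+o_P(1)$. Since $v_n=O_P(1)$, \eqref{eq:sub} gives
\[
b_n^Tv_n\le\|A\|\,\|v_n\|^2+o_P(1).
\]
Suppose that $\|b_n\|\ge\gamma>0$ along a subsequence. We may assume that $t_n$ and $u_n=b_n/\|b_n\|$ converge along it. For each $\varepsilon>0$, the event $\|v_n-2\varepsilon u_n\|<\varepsilon$ then has a positive limiting probability. On this event, $\gamma\varepsilon\le9\|A\|\varepsilon^2+o_P(1)$, which is impossible for $\varepsilon<\gamma/(9\|A\|)$.

Thus $b_n\to0$ for every bounded sequence $t_n$, and so $\sup_{\|t\|\le2}\|\sqrt nS(\theta_t)-At\|\to0$. Every small $h\neq0$ equals $t/\sqrt n$ with $n=\lceil\|h\|^{-2}\rceil$ and $1\le\|t\|\le2$. Hence $S(\theta^*+h)=Ah+o(\|h\|)$. Finally, the first coordinate of $S$ is that of $S^V$, whose derivative was found in the proof of Lemma~\ref{lem:pop}(a) from (A1) and (A4) alone. This gives $A_{11}$.\hfill\qed

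\subsection*{Proof of Proposition \ref{prop:example}}
Take $\alpha=\pi_\pm=1/2$, $C_d=C_s=1$ and $X_1\mid Y\sim N(Y,1)$, where subscripts on $X$ now denote coordinates. By symmetry and convexity, the risk for $(X_1,Y)$ alone has a minimizer of the form $(0,0,w)$. Its derivative in $w$ at zero is $-\E(YX_1)=-1$, so $w>0$.

Let $\varphi$ be the standard normal density and put $\rho=\min(|x_1-1/w|,1)$. Given $X_1=x_1$ and $Y$, let $X_2$ have density
\[
(1-\rho)\varphi(x_2)+\rho^{7/4}\varphi(\rho^{3/4}x_2).
\]
This density is positive and jointly continuous. Its mean is zero. Its variance is $1$ when $\rho=0$ and $1-\rho+\rho^{-1/2}$ otherwise, so $\E X_2^2<\infty$. By Jensen's inequality, $\theta^*=(0,0,w,0)^T$ minimizes $Q$. It is the only minimizer: the strict convexity of $V$ on $(1,\infty)$ determines $(\beta_0,\omega)$, and the hinge risk is then strictly convex in $\beta$.

Conditions (A1), (A2) and (A4) clearly hold. The first inequality in (A3) of \citet{QZ}, for the coordinate $X_1$, reads $-1<1/2-\varphi(0)$ and also holds. The conditional variances at $x_1=\pm1/w$ are finite, so $U_*$ is finite. It is positive definite by Lemma~\ref{lem:pop}(b), and $G$ is positive definite by the preceding proof.

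Let $h=(0,0,0,ws^7)^T$ with $0<s<1$. Since $V'$ and $H'$ are nondecreasing, both losses contribute nonnegative amounts to the last coordinate of $\psi(\theta^*+h)-\psi(\theta^*)$. The hinge contribution is $X_2/2$ when $Y=1$ and $X$ lies in the rectangle
\[
s^4/2<1/w-x_1<s^4,\qquad s^{-3}<x_2<2s^{-3}.
\]
This rectangle has area $s/2$, and $p_+\ge cs^7$ on it. Hence $\|S(\theta^*+h)\|\ge cs^5\ge c\|h\|^{5/7}$.

For $t=(0,0,0,1)^T$, the vectors $b_n=\sqrt nS(\theta_t)$ therefore satisfy $\|b_n\|\to\infty$. Pass to a subsequence along which $b_n/\|b_n\|\to u$. If $\wh t_n$ converges in distribution, then dividing \eqref{eq:sub} by $\|b_n\|$ and using \eqref{eq:point} gives $u^T(\wh t_n-t)\le o_P(1)$. The limit is thus supported in a half-space, and it cannot be a nondegenerate normal law.\hfill\qed

\subsection*{Proof of Proposition \ref{prop:fisher}}
Hold $\Delta$ fixed. For almost every $x$, the value $f^*(x)$ minimizes the conditional risk, since otherwise some rational value would improve on it over a set of positive probability. The conditional risk is convex in $f(x)$, and its derivative at $f(x)=0$ is $(a_++a_-)\{\tau-\eta(x)\}$. This proves the sign formula. Also, $\tau=1/2$ means $V'(\Delta)=V'(-\Delta)$, which holds exactly when $|\Delta|\le\kappa_d$.

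For the example, take $\alpha=1/2$ and $C_d=C_s=1$. Let $(X,Y)$ equal $(1,1)$, $(1,-1)$, $(-1,1)$ and $(-1,-1)$ with probabilities proportional to $64$, $2$, $4$ and $3$. Consider $f^*(x)=x$ and $f_0^*(x)=x+3$, and multiply the risk by $146$. The partial derivatives in $f_0(1)$ and $f_0(-1)$ are $-2$ and $2$. The subdifferentials in $f(1)$ and $f(-1)$ are $[-62,2]$ and $[-4,-1]$, which contain $2$ and $-2$ respectively. By convexity, the scaled risk of any admissible pair $(f,f_0)$ exceeds that of $(f^*,f_0^*)$ by at least
\[
2\{(f-f_0)(1)-(f-f_0)(-1)\}=0 .
\]
So $(f^*,f_0^*)$ is a global minimizer, although $f^*(-1)=-1$ and $\eta(-1)=4/7$.\hfill\qed

\end{document}
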